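# A Sharp Weak-RIP Threshold for the Stability (over time) of LS-CS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine which weak restricted isometry conditions guarantee the "stability" of Vaswani's Least Squares CS-residual (LS-CS) algorithm for recursive sparse reconstruction. Suppose that the measurement matrix has isometry constant at most $\delta$ on every set made up of the current support, of size $S_0$, and $\ell S_0$ further indices. We find an explicit threshold $\ell^*(\delta)$. If $\ell>\ell^*(\delta)$, then LS-CS with suitable thresholds and an accurate start is stable under Vaswani's gradual change model with constant signs, provided that the support change rate and the noise are small enough. If $\ell<\ell^*(\delta)$, we construct a matrix and an arbitrarily slowly changing signal on which noise-free LS-CS, started from the true support, makes $\Omega(S_0)$ support errors. This happens for all addition thresholds and all deletion thresholds up to half the peak magnitude, while modified-CS is exact on the same data. For $\ell=1$, the critical constant is $0.8441\ldots$. In terms of ordinary restricted isometry constants, either of $\delta_{2S_0}\le0.844$ and $\delta_{S_0}\le1/2$ is sufficient, and $\delta_{2S_0}\le0.893$ is not.

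## I. Introduction

In this work, we study how far the stability theorem for LS-CS in [1] can be improved. A recursive sparse reconstruction algorithm is called "stable" if the misses and extras of its support estimate obey a *time-invariant* bound that is small relative to the support size.

Both algorithms studied in [1] start from the previous support estimate, $T$. Modified-CS [2] minimizes the $\ell_1$ norm outside $T$. LS-CS [3] fits the observation by least squares (LS) on $T$ and applies compressive sensing (CS) to the residual. It then updates $T$ by an addition step, a second LS fit and a deletion step. Their common baseline is "simple CS", which treats each time separately.

Let $S_0$ be the support size and $S_a$ the number of additions per unit time. LS-CS was shown to be stable for occasional support changes in [3], and for changes at every time in [1, Theorem 3]. The conditions of the latter result imply
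$$\delta_{4S_a}<0.208,\qquad \delta_{S_0+2S_a}<\tfrac12,\qquad \theta_{S_0,2S_a}<\frac{0.074}{\sqrt{S_0S_a}}. \tag{1}$$
It is suggested in [1] that the last condition could be relaxed if certain errors were known to be spread out. The extended version [4] ranks LS-CS below modified-CS, and notes that this compares only sufficient conditions. The later stability results of [5] are for modified-CS; see [6] for a review. We know of no earlier converse to a stability theorem for LS-CS.

Sharp constants are known for simple CS. Cai and Zhang showed that $\delta_{S_0}<1/3$ guarantees exact noise-free recovery of all $S_0$-sparse vectors [7]. They showed the same for $\delta_{(1+\ell)S_0}<\sqrt{\ell/(1+\ell)}$, and proved that for $\ell\ge1/3$ no larger constant works when $S_0$ is large [8]. The counterexample for $\ell=1$ is due to Davies and Gribonval [9]. *We obtain a threshold of this kind for the stability of LS-CS.*

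We borrow four ideas. The weak restricted isometry property (weak RIP) is due to Candès and Plan [10]. Writing the tail of an error vector as an average of sparse vectors is the method of [8]. Trading the LS residual against the support size is familiar from forward-backward greedy algorithms [11]. Our counterexample uses an elementary martingale with prescribed absolute value; see [12] for the general theory.

Sec. I-A sets up the problem and Sec. I-B summarizes the results. Sec. II gives the signal model. We prove stability in Sec. III, construct the counterexample in Sec. IV, and conclude in Sec. V. The longer proofs are in the Appendix.

### A. Notation and Problem Definition

We write $\|\cdot\|$ for the $\ell_2$ norm, $A'$ for the transpose, and $A_T$ for the columns of $A$ in $T$. The restriction $v_T$ of a vector is padded with zeros when convenient. As usual, $\delta_S$ is the restricted isometry constant (RIC) and $\theta_{S,S'}$ is the restricted orthogonality constant.

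The observations are
$$y_t=Ax_t+w_t,\qquad \|w_t\|\le\epsilon,$$
where $A$ is a fixed $n\times m$ matrix and $x_t$ has support $N_t$. The estimates of $x_t$ and $N_t$ are $\hat x_t$ and $\hat N_t$. We drop the subscript $t$ when it is clear.

**Definition 1 (support errors).** Put $T:=\hat N_{t-1}$, $\Delta:=N_t\setminus T$ and $\Delta_e:=T\setminus N_t$. The final misses and extras are $\tilde\Delta_t:=N_t\setminus\hat N_t$ and $\tilde\Delta_{e,t}:=\hat N_t\setminus N_t$.

**Definition 2 (weak RIC [10]).** For a set $N$ and a number $S\ge0$, let $\delta_{N,S}$ be the smallest $\delta$ such that
$$(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$$
for all $v$ with at most $S$ nonzero entries outside $N$. Clearly
$$\delta_{\lfloor S\rfloor}\le\delta_{N,S}\le\delta_{|N|+\lfloor S\rfloor}. \tag{2}$$

The letter $C$, and the constants in $O(\cdot)$, depend only on the parameters $\delta$ and $\ell$ below. They may change from line to line.

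### B. Overview of Results

For $0<\delta<1$, define $u\in(0,1)$ and $\ell^*(\delta)$ by
$$\delta^2=\frac{(1-u^2)(2-u)}2,\qquad \ell^*(\delta):=\frac{(2-u)(1-u)^2}{u(1+u)^2}. \tag{3}$$
Both expressions decrease strictly in $u$. Hence $\ell^*$ is a continuous increasing bijection from $(0,1)$ to $(0,\infty)$. For example,
$$\ell^*\big(\sqrt{10/27}\big)=0.08,\qquad \ell^*(0.8441\ldots)=1,\qquad \ell^*(0.8920\ldots)=2. \tag{4}$$

Consider the assumption that $\delta_{N_t,\ell S_0}\le\delta$ for all $t$. For the signal model of Sec. II, with $S_a/S_0$ small and an accurate start, our results take the following form.

1. If $\ell>\ell^*(\delta)$, the assumption makes LS-CS stable, for suitable thresholds and small enough noise (Theorem 1).
2. If $\ell<\ell^*(\delta)$, it does not, even without noise (Theorem 2). The example needs $S_a$ to exceed a constant and the changing entries to be a small fraction of the support. It covers all deletion thresholds up to half the peak magnitude.

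The corresponding threshold for simple CS in [8] is $\ell=\delta^2/(1-\delta^2)$. Noise-free modified-CS needs only $\ell>0$. The value $\ell^*(\delta)$ lies strictly between these two.

## II. Signal Model for Studying Stability

**Signal Model 1.** Fix positive integers $S_0,S_a,d$ and a rate $r>0$. Let $M:=dr$.

1. (initial time) $x_0$ has $S_0$ nonzero entries. Each of the magnitudes $r,2r,\dots,(d-1)r$ occurs $2S_a$ times. The other nonzero entries have magnitude $M$.
2. (addition, increase) At each $t>0$ and for each $1\le j\le d$, exactly $S_a$ entries move from magnitude $(j-1)r$ to $jr$.
3. (decrease, removal) Likewise, exactly $S_a$ entries move from $jr$ to $(j-1)r$. All other magnitudes are unchanged.
4. (signs) An entry keeps its sign for as long as it is nonzero.

Items 1–3 form the model of [1]. Item 4 is an additional assumption, which the generative model in the appendix of [1] satisfies.

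For every set $T$ and integer $j\ge1$,
$$\|(x_t-x_{t-1})_{T^c}\|\le\sqrt{2jS_a}\,r+\frac1j\|(x_{t-1})_{T^c}\|. \tag{5}$$
Indeed, every change has size $r$. At most $2jS_a$ of the changing entries had magnitude below $jr$, and each of the others changes by at most $1/j$ of its previous magnitude.

## III. Stability of LS-CS

For a set $S$, let $\hat x^S$ be the LS estimate on $S$. It equals $A_S^\dagger y_t$ on $S$ and zero elsewhere. Let $R(S):=\|y_t-A\hat x^S\|$ be its residual norm. The following is Algorithm 3 of [1].

**Algorithm 1 (LS-CS).** Given $\hat N_0$, do the following for $t>0$, with $T=\hat N_{t-1}$.

1. *CS-residual.* Put $\tilde y=y_t-A\hat x^T$. Let $\hat\beta$ be any minimizer of $\|z\|_1$ subject to $\|\tilde y-Az\|\le\epsilon$.
2. *Additions.* Put $T_{\rm add}=T\cup\{i\notin T:|\hat\beta_i|>\alpha_{\rm add}\}$.
3. *Deletions.* Put $\hat N_t=\{i\in T_{\rm add}:|\hat x^{T_{\rm add}}_i|>\alpha_{\rm del}\}$.
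4. *Output.* Put $\hat x_t=\hat x^{\hat N_t}$.

Until Theorem 1, we fix a time and assume that $|N|=S_0$ and $\delta_{N,\ell S_0}\le\delta<1$.

**Proposition 1 (simple facts).** Let $S'\subseteq S$ and $|S\setminus N|\le\ell S_0$. Then

1. $r\sqrt{|N\setminus S|}\le\|x_{S^c}\|\le\|x-\hat x^S\|\le(R(S)+\epsilon)/\sqrt{1-\delta}$;
2. $R(S)^2\le R(S')^2-\frac12\|A_S'(y-A\hat x^{S'})\|^2$;
3. $R(S')^2\le R(S)^2+2\|(\hat x^S)_{S\setminus S'}\|^2$.

*Proof:* For fact 1, apply the lower isometry bound to $x-\hat x^S$. For fact 2, $R(S')^2-R(S)^2$ is the squared norm of the projection of $y-A\hat x^{S'}$ onto the range of $A_S$, and $\|A_S\|^2\le2$. For fact 3, use $(\hat x^S)_{S'}$ as a candidate fit on $S'$ and apply Pythagoras' theorem. ∎

The next lemma replaces the tail of a vector by one artificial coordinate, denoted $*$. It is proved in Appendix A.

**Lemma 1 (tail compression).** Let $h\in\mathbb R^m$. Let a set $\Omega_0$ and an integer $j\ge1$ satisfy $|\Omega_0\setminus N|+j\le\ell S_0$. Then there are a set $\Omega\supseteq\Omega_0$, a number $0\le a\le\|h_{\Omega_0^c}\|_1/\sqrt j$, and a symmetric matrix $G$ indexed by $\Omega\cup\{*\}$, such that

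1. $\|G-I\|\le\delta$ and $G_{\Omega\Omega}=A_\Omega'A_\Omega$;
2. the vector $\tilde h:=h_\Omega+ae_*$ satisfies $(G\tilde h)_\Omega=A_\Omega'Ah$;
3. $\|h\|\le C(\|Ah\|+a)$.

From now on, write
$$R:=R(T),\qquad \beta:=x-\hat x^T,\qquad h:=\beta-\hat\beta .$$
Since $\tilde y=A\beta+w$, the vector $\beta$ is feasible in step 1. Therefore
$$\|\hat\beta\|_1\le\|\beta\|_1,\qquad\|Ah\|\le2\epsilon. \tag{6}$$

**Lemma 2 (CS-residual error bound).** If $|\Delta_e|+1\le\ell S_0/2$, then $\|h\|\le C(R+\epsilon)$.

*Proof:* Apply Lemma 1 with $\Omega_0=T\cup N$ and $j=\lfloor\ell S_0\rfloor-|\Delta_e|\ge\ell S_0/2$. The vector $\beta$ is supported on $\Omega_0$, so (6) gives $\|h_{\Omega_0^c}\|_1\le\|\beta\|_1\le\sqrt{(1+\ell)S_0}\,\|\beta\|$. Fact 1 bounds $\|\beta\|$. ∎

### A. Stability result for LS-CS

When $\delta$ is large, detecting a missed coefficient is not enough, because the deletion step may remove it again. We therefore show that the detected columns are correlated with the residual, so that adding them lowers $R$. This is the only place where $\ell^*$ enters the stability proof.

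**Lemma 3 (detection condition).** Let $\ell>\ell^*(\delta)$. There is a $\lambda=\lambda(\delta,\ell)\in(0,1/2]$, with $\lambda^2\le\ell/2$, for which the following holds. Suppose that $|\Delta|+|\Delta_e|+1\le\lambda^2S_0$ and $\epsilon\le\lambda R$. Then every $U\subseteq\Delta$ with $\|\hat\beta_U\|\le\lambda R$ satisfies
$$\|A_{\Delta\setminus U}'\,\tilde y\|\ge\lambda R .$$

The proof is in Appendix B.

**Theorem 1 (Stability of LS-CS).** Let $0<\delta<1$ and $\ell>\ell^*(\delta)$. There are constants $c_0,c_1,c_2\in(0,1/2]$ and $C$, depending only on $\delta$ and $\ell$, with the following property. Assume Signal Model 1 and $\|w_t\|\le\epsilon$. If

1. *(addition and deletion thresholds)* $\alpha_{\rm add}=c_1r$ and $\alpha_{\rm del}=c_2r$,
2. *(measurement matrix)* $\delta_{N_t,\ell S_0}\le\delta$ for all $t\ge0$,
3. *(support change rate, increase rate)* $K:=S_a+\epsilon^2/r^2$ satisfies $K\le c_0S_0$,
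4. *(initial time)* $\hat N_0$ has no extras and at most $2S_a$ misses, all of magnitude $r$,

then, at all $t>0$,

1. $|\tilde\Delta_t|+|\tilde\Delta_{e,t}|\le CK$,
2. $\|x_t-\hat x_t\|\le C(\epsilon+\sqrt{S_a}\,r)$.

*Proof:* We use induction on the squared residual plus a charge of $2\alpha_{\rm del}^2$ for each extra. By Lemma 3, additions remove a fixed fraction of the squared residual. The charge pays for deleting extras, and (5) controls the effect of signal change. The complete proof is in Appendix C.

**Corollary 1 (ordinary RIC).** Theorem 1 holds, with absolute constants, if condition 2 is replaced by $\delta_{2S_0}\le0.844$. It also holds if condition 2 is replaced by $\delta_{S_0}\le1/2$.

*Proof:* The first claim follows from (2) and (4).

For the second, take $c_0\le1/13$, so that $S_0\ge13$. Let $H=A'A-I$, and let $v$ be a unit vector whose support has size $S\in[S_0,1.1S_0]$. Choose a uniformly random $S_0$-subset $\Sigma$ of this support. With $p=S_0/S$ and $q=(S_0-1)/(S-1)$,
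$$\mathbb E[v_\Sigma'Hv_\Sigma]=pq\,v'Hv+p(1-q)\sum_iH_{ii}v_i^2 .$$
The left side has modulus at most $p/2$, and $|H_{ii}|\le1/2$. Hence
$$|v'Hv|\le\frac1q-\frac12\le0.6+\frac{0.1}{S_0-1}<\sqrt{10/27}.$$
By (4), Theorem 1 applies with $\ell=0.1$. ∎

### B. Discussion

By Corollary 1, the condition $\delta_{S_0+2S_a}<1/2$ of [1, Theorem 3] is by itself enough under slow support change. The other three conditions on the matrix can be dropped. We also need no assumption on the number of false additions or on the spread of the errors. If $r\ge\epsilon/\sqrt{S_a}$, the support error is $O(S_a)$. The price is in the constants: [1] gets at most $2S_a$ misses and no extras.

The dropped conditions are severe. Under (1), each row of a Gram matrix of $S_0$ columns has off-diagonal absolute sum at most $\sqrt{S_0}\,\theta_{S_0,1}<0.074$. Thus $\delta_{S_0}<0.208+0.074<1/3$. By [7], the earlier theorem covers only matrices for which simple CS already recovers every noise-free $S_0$-sparse signal.

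Corollary 1 goes past this range. By [8, Theorem 2.2], for large $S_0$ there are matrices with $\delta_{2S_0}\le0.71$ for which simple CS fails on some $S_0$-sparse vector. LS-CS is stable on all of them.

## IV. Instability of LS-CS

We now show that $\ell^*(\delta)$ cannot be lowered. The mechanism is as follows. When some coefficients are missed, LS spreads an error evenly over the known support, and this error has large $\ell_1$ norm. We provide other columns that explain the same residual at a slightly lower $\ell_1$ cost. CS-residual then returns exactly zero on the missed coefficients. The difficulty is to keep this true, with one fixed matrix, while the missed set grows to size $\Omega(S_0)$.

Fix $0<\ell<\ell^*(\delta)$, and fix $\delta_1<\delta$ with $\ell<\ell^*(\delta_1)$. In this section and its proofs, $\delta_1$ is this number and not an RIC. We choose a small $\eta\in(0,1/2)$, then a small $c>0$, and then a large $S_*\ge1/\eta$. Constants written $C_\eta$ may depend on $\eta$, but not on $c$ or $S_*$. Assume that $S_a\ge S_*$ and $dS_a\le cS_0$.

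### A. The signal

Put $s_0=0$, $s_1=S_a$ and $s_{i+1}=s_i+\lceil\eta s_i\rceil$ for $i\ge1$. Then $1+\eta\le s_{i+1}/s_i\le1+2\eta$ for $i\ge1$. Let $L$ be the first index with $s_L\ge cS_0$, so that $s_L\le2cS_0$ and $L\le C_\eta\log S_0$. Put
$$k:=S_0-s_L-2dS_a\ge(1-4c)S_0,\qquad t_*:=d(1+s_L-S_a)\le dS_0 .$$
The coordinates are divided into

- a *hidden set* $E$, made of blocks $E_1,\dots,E_L$ with $|E_i|=s_i-s_{i-1}$;
- a *core* $T_0$ of size $k$;
- a *decoy set* $F$, made of blocks $F_1,\dots,F_L$, each of size $D:=\lceil cS_0\rceil$;
- a set $Z$, made of *groups* $Z_j$ for $d\le j\le t_*$, each of size $\lceil S_0/\eta\rceil$;
- a *spare set* $\mathcal I$ of size $2S_0$.

At all times, the signal equals $M$ on $T_0$ and zero on $F\cup Z$. Its hidden part $\chi_t:=(x_t)_E$ starts at zero. During the first $d$ steps, the entries of $E_1$ rise together to $M$. The other entries of $E$ then rise to $M$ one at a time, block after block, each taking $d$ steps. From time $t_*$ on, $\chi_t$ equals $M$ on all of $E$.

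The spare set supplies the other nonzero entries and changes that Signal Model 1 requires. Rising entries continue up to $M$, and falling entries continue down to zero. This is always possible, because at least $S_0$ spare entries are zero and at least $S_0-k-s_L-2(d-1)S_a=2S_a$ have magnitude $M$.

Let $J_E$ and $J_F$ be the matrices whose $L$ columns are the unit-norm indicator vectors of the blocks $E_i$ and $F_i$. For $t\ge1$, put $\xi_t:=J_E'\chi_t$ and $\hat\xi_t:=\xi_t/\|\xi_t\|$. These vectors have nonnegative entries.

**Lemma 4 (a flat embedding of the trajectory).** The vectors $\hat\xi_d,\dots,\hat\xi_{t_*}$ are distinct, and for all $t\ge1$,
$$\|\chi_t-J_E\xi_t\|\le\sqrt{2\eta}\,\|\xi_t\|,\qquad\|\hat\xi_t\|_1\le C_\eta .$$
Moreover, there is a linear isometry $J_T:\mathbb R^L\to\mathbb R^{T_0}$, with entries bounded by $C_\eta/\sqrt k$, such that
$$\|J_T\hat\xi_t\|_\infty\le(1+\eta)^2/\sqrt k\qquad\text{for all }t\ge1 .$$

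### B. The matrix

The hidden set, the decoys and the core are coupled through a $3\times3$ matrix.

**Lemma 5 (the extremal block).** There are a symmetric $3\times3$ matrix $G_0$ with $\|G_0-I\|\le\delta_1$, a number $g>0$, and a unit vector $\phi=(\phi_1,\phi_2,\phi_3)$ with positive entries, such that

1. $G_0\phi=g\phi$;
2. the third entry of $G_0(\phi_1,0,\phi_3)'$ is zero;
3. $g^2\ell^*(\delta_1)/\phi_3^2=\delta_1^2-(1-g)^2$.

Lemmas 4 and 5 are proved in Appendix D.

Let $\mathcal B:=E\cup F\cup T_0\cup\mathcal I$. For $p\in\mathbb R^3$ and $\xi\in\mathbb R^L$, write
$$p\otimes\xi:=p_1J_E\xi+p_2J_F\xi+p_3J_T\xi\in\mathbb R^{\mathcal B}.$$
Define $\Gamma$ by $\Gamma(p\otimes\xi)=(G_0p)\otimes\xi$, and let $\Gamma$ be the identity on the orthogonal complement of these vectors. Then $\Gamma$ is symmetric and $\|\Gamma-I\|\le\delta_1$.

Put $\nu:=(1-\delta_1^2)/g$ and $\Lambda:=\phi_3\sqrt k/(1+\eta)^3$. For $d\le j\le t_*$, put
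$$\omega_j:=\phi\otimes\hat\xi_j+\phi_1\frac{\chi_j-J_E\xi_j}{\|\xi_j\|},\qquad \Lambda_j:=\Lambda-\phi_2\sqrt D\,\|\hat\xi_j\|_1 .$$
Note that $(\omega_j)_E=\phi_1\chi_j/\|\xi_j\|$. By Lemma 4, we can take $c$ so small that $\Lambda_j\ge(1-\eta)\Lambda$ for all $j$.

For $v\in\mathbb R^m$, let $a_j(v):=\Lambda_j^{-1}\sum_{i\in Z_j}v_i$. Let $v^\circ$ be $v_Z$ with its mean subtracted on each group. The measurement map is
$$Av:=\Big(\Gamma^{1/2}\Big(v_{\mathcal B}+\sum_ja_j(v)\,\omega_j\Big),\ \sqrt\nu\,v^\circ\Big). \tag{7}$$
In an orthonormal basis of its range, $A$ is a matrix with $n=m-(t_*-d+1)<m$ rows.

### C. Instability result for LS-CS

**Lemma 6 (isometry condition).** The matrix (7) satisfies $\delta_{\mathcal B,\ell S_0}\le\delta$.

**Lemma 7 (no detection).** Let $\epsilon=0$ and $t\ge1$. Suppose that $T_0\subseteq\hat N_{t-1}\subseteq T_0\cup\mathcal I$, and that the thresholds at time $t$ satisfy $\alpha_{\rm add}\ge0$ and $0\le\alpha_{\rm del}\le M/2$. Then either $|\tilde\Delta_{e,t}|\ge cS_0$ or $T_0\subseteq\hat N_t\subseteq T_0\cup\mathcal I$.

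These are proved in Appendices E and F.

**Theorem 2 (Instability of LS-CS).** Let $0<\delta<1$ and $0<\ell<\ell^*(\delta)$. There are $c>0$ and $S_*$, depending only on $\delta$ and $\ell$, with the following property. For all $r>0$, $d\ge1$, $S_a\ge S_*$ and $S_0\ge dS_a/c$, there are a matrix $A$ and a sequence obeying Signal Model 1, with $\delta_{N_t,\ell S_0}\le\delta$ for all $t$, such that if

1. *(noise)* $\epsilon=0$,
2. *(initial time)* $\hat N_0=N_0$,
3. *(addition and deletion thresholds)* $\alpha_{\rm add}\ge0$ and $0\le\alpha_{\rm del}\le M/2$, where both may be chosen afresh at each time by any rule,

then, for every $t\ge dS_0$, at least one of the following holds:

1. LS-CS has had at least $cS_0$ extras at some time up to $t$;
2. at time $t$, LS-CS misses at least $cS_0$ coefficients of the peak magnitude $M$.

*Proof:* Since $N_t\subseteq\mathcal B$, Lemma 6 gives the isometry bound. We have $T_0\subseteq N_0\subseteq T_0\cup\mathcal I$. If the first alternative fails, Lemma 7 and induction give $\hat N_t\cap E=\emptyset$. For $t\ge t_*$, all $s_L\ge cS_0$ entries in $E$ equal $M$. ∎

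### D. Discussion

By (2), the matrix of Theorem 2 also satisfies $\delta_{\lfloor\ell S_0\rfloor}\le\delta$. So, by (4), neither $\delta_{2S_0}\le0.893$ nor $\delta_{S_0}\le0.845$ guarantees stability. More generally, for each $\delta$, the order of the ordinary RIC that LS-CS needs lies between $\ell^*(\delta)S_0$ and $(1+\ell^*(\delta))S_0$, up to $o(S_0)$.

The failure is specific to LS-CS, as the following standard argument shows.

**Proposition 2 (modified-CS).** Let $\delta<1$ and $\ell>0$. Assume Signal Model 1, $\epsilon=0$, $\hat N_0=N_0$ and $\delta_{N_t,\ell S_0}\le\delta$ for all $t$. If $S_a/S_0$ is small enough in terms of $\delta$ and $\ell$, then modified-CS with a support threshold in $[0,r)$ recovers every $x_t$, $t>0$, exactly.

*Proof:* By induction, $T=N_{t-1}$. Modified-CS minimizes $\|z_{T^c}\|_1$ subject to $Az=y_t$. Its error $h$ therefore satisfies $Ah=0$ and
$$\|h_{(T\cup N_t)^c}\|_1\le\|h_\Delta\|_1\le\sqrt{S_a}\,\|h\| .$$
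Lemma 1 gives $\|h\|\le C\sqrt{S_a/S_0}\,\|h\|$, so $h=0$. ∎

After decreasing $c$, this applies to the example of Theorem 2. Thus the advantage of modified-CS that was observed in [1] is not an artifact of the proofs.

The gain of LS-CS over simple CS can be read from item 3 of Lemma 5, which is valid for every value of $\delta_1\in(0,1)$:
$$\ell^*(\delta)=\phi_3^2\,\frac{\delta^2-(1-g)^2}{g^2}<\max_{g'>0}\frac{\delta^2-(1-g')^2}{g'^2}=\frac{\delta^2}{1-\delta^2}.$$
By (3), the ratio of $\ell^*(\delta)$ to $\delta^2/(1-\delta^2)$ tends to one as $\delta\to1$. For badly conditioned matrices, LS-CS thus needs asymptotically the same isometry order as simple CS, however slowly the support changes.

### E. Limitations

The threshold is exact for the weak RIC, except at $\ell=\ell^*(\delta)$ itself. For the ordinary constant $\delta_{2S_0}$, we only locate it between $0.844$ and $0.893$. The constants in Theorem 1 are not optimized. The matrix of Theorem 2 is a worst case and says nothing about random matrices. Finally, we treat the $\ell_2$-constrained form of LS-CS from [1], and not the Dantzig selector form of [3].

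## V. Conclusions

Under Signal Model 1 with slow support change, we found the boundary $\ell=\ell^*(\delta)$ between the weak RIP assumptions that guarantee stability of LS-CS and those that do not. On one side, no dimension-dependent orthogonality condition is needed. On the other side, LS-CS can make $\Omega(S_0)$ support errors on noise-free data that modified-CS reconstructs exactly. The exact threshold for the ordinary RIC remains open.

## Appendix

### A. Proof of Lemma 1

We use [8, Lemma 1.1]. If $s$ is a positive integer, $\|v\|_\infty\le\alpha$ and $\|v\|_1\le s\alpha$, then $v$ is a convex combination of $s$-sparse vectors that are supported within the support of $v$ and have $\ell_\infty$ norm at most $\alpha$.

Put $\alpha=\|h_{\Omega_0^c}\|_1/j$. Form $\Omega$ by adding to $\Omega_0$ the indices $i\notin\Omega_0$ with $|h_i|>\alpha$. If there are $j_1$ of them, then $j_1\le j$, $\|h_{\Omega^c}\|_\infty\le\alpha$ and $\|h_{\Omega^c}\|_1\le(j-j_1)\alpha$.

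If $h_{\Omega^c}=0$, take $a=0$ and $G=A_\Omega'A_\Omega\oplus1$.

Otherwise, $h_{\Omega^c}=\mathbb E\zeta$ for a random $(j-j_1)$-sparse vector $\zeta$ supported on $\Omega^c$, with $\|\zeta\|_\infty\le\alpha$. Put $a^2=\mathbb E\|\zeta\|^2$. Then $\|h_{\Omega^c}\|\le a\le\sqrt j\,\alpha$. Let $G$ be the matrix of the quadratic form
$$(v,\sigma)\mapsto\mathbb E\|A(v+\sigma\zeta/a)\|^2,\qquad v\in\mathbb R^\Omega,\ \sigma\in\mathbb R .$$
The vector $v+\sigma\zeta/a$ has at most $\ell S_0$ nonzero entries outside $N$, and its mean squared norm is $\|v\|^2+\sigma^2$. This gives item 1. Item 2 follows from $aG_{\Omega*}=A_\Omega'Ah_{\Omega^c}$.

In both cases, item 2 and $\|G_{\Omega*}\|\le\delta$ give $(1-\delta)\|h_\Omega\|\le\sqrt2\,\|Ah\|+\delta a$. Together with $\|h_{\Omega^c}\|\le a$, this proves item 3. ∎

### B. Proof of Lemma 3

The claim is trivial if $R=0$, so rescale to $R=1$. Suppose that $\|A'_{\Delta\setminus U}\tilde y\|<\lambda$. We derive a contradiction when $\lambda$ is small. The constants in $O(\cdot)$ do not depend on $\lambda$.

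*Step 1: reduction.* Put $W:=T\cup(\Delta\setminus U)$ and $k:=|W|=(1+O(\lambda))S_0$. Since $A_T'\tilde y=0$ and $\tilde y=A\beta+w$,
$$\|A_W'A\beta\|=O(\lambda). \tag{8}$$
By fact 1 and Lemma 2, $\|\beta\|$ and $\|h\|$ are $O(1)$. As $\beta=\beta_W+\beta_U$, (8) gives
$$(1-\lambda)^2\le\|A\beta\|^2\le O(\lambda)+\sqrt2(1+\lambda)\|\beta_U\| .$$
Also $\|h_U-\beta_U\|\le\lambda$. Hence $\|h\|\ge1/\sqrt2-O(\lambda)$.

Apply Lemma 1 with $\Omega_0=W\cup U$ and $j=\lfloor\ell S_0\rfloor-|\Delta_e|=(\ell+O(\lambda))k$. Put $b:=\|h_{\Omega_0^c}\|_1/\sqrt k$, which is $O(1)$ by (6). Then
$$\ell a^2\le b^2+O(\lambda). \tag{9}$$
By item 3 of Lemma 1 and $\|Ah\|\le2\lambda$, the number $a$ is bounded below by a positive constant when $\lambda$ is small. It is therefore enough to prove
$$b^2\le\ell^*(\delta)\,a^2+O(\lambda). \tag{10}$$

*Step 2: the $\ell_1$ constraint.* Choose $s\in\{\pm k^{-1/2}\}^W$ with $\langle s,\beta\rangle=\|\beta_W\|_1/\sqrt k$. Put $B:=\langle s,\beta\rangle$ and $V:=\langle s,h\rangle$. We have $\|\hat\beta_W\|_1\ge\sqrt k\,|B-V|$ and $\|\beta_U\|_1\le\sqrt{|\Delta|}\,\|\beta\|=O(\lambda)\sqrt k$. So (6) gives $b\le B-|B-V|+O(\lambda)$. That is,
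$$b\le V+O(\lambda),\qquad b\le2B-V+O(\lambda). \tag{11}$$

*Step 3: the LS constraint.* Put $p:=h_U$ and $q:=h_{\Omega\setminus\Omega_0}$, so that $\tilde h=h_W+p+q+ae_*$. By item 2 of Lemma 1,
$$G\tilde h=\sigma e_*+O(\lambda) \tag{12}$$
in norm, for some number $\sigma=O(1)$. Define
$$\gamma:=\frac1{\langle s,G_{WW}^{-1}s\rangle}>0,\qquad\tau:=\gamma G_{WW}^{-1}s,\qquad\psi:=G\tau,\qquad z:=-\psi_* .$$
Here $\tau$ is supported on $W$, $\langle\tau,s\rangle=1$ and $\psi_W=\gamma s$. All of these quantities are $O(1)$.

By (8) and (12), both $\langle\psi,\beta\rangle$ and $\langle\psi,\tilde h\rangle$ are $O(\lambda)$. Since $\beta_U=p+O(\lambda)$, this says that
$$\gamma B+\langle\psi,p\rangle=O(\lambda),\qquad\gamma V+\langle\psi,p+q\rangle-az=O(\lambda).$$
For the vector $v:=bs+p-q$, these relations and (11) give
$$\langle\psi,v\rangle=\gamma(b-2B+V)-az+O(\lambda)\le-az+O(\lambda).$$
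Put $X:=\|s-\psi_\Omega\|$ and $Y:=(V^2+\|p\|^2+\|q\|^2)^{1/2}$. We have $\langle s,v\rangle=b$, and $\|v\|\le Y+O(\lambda)$ by (11). The Cauchy–Schwarz inequality for $\langle s-\psi_\Omega,v\rangle$ now yields
$$XY\ge b+az-O(\lambda). \tag{13}$$

*Step 4: the spectral constraint.* Put $\kappa:=\sqrt{1-\delta^2}$. Let $P$ be the orthogonal projection that replaces the $W$ part of a vector by its component along $s$, and keeps the other coordinates. Since $\|G-I\|\le\delta$, the quadratic form
$$Q(v):=\|Gv\|^2-2\langle Gv,v\rangle+\kappa^2\|Pv\|^2$$
is nonpositive for all $v$. Write $Q(\cdot,\cdot)$ for its symmetric bilinear form. Using (12), $P\tau=s$ and $\langle\psi,\tau\rangle=\langle\psi,s\rangle=\gamma$, we get
$$\begin{aligned}
Q(\tilde h)&=\sigma^2-2\sigma a+\kappa^2(Y^2+a^2)+O(\lambda),\\
Q(\tilde h,\tau)&=\kappa^2V-\sigma z+O(\lambda),\\
Q(\tau)&=X^2+z^2-\delta^2 .
\end{aligned}$$
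By (3), $\kappa^2-u^2=u(1-u^2)/2>0$. Hence $\vartheta:=u/\kappa$ lies in $(0,1)$. Put $\mu:=\kappa(1+u)b/\delta^2\ge0$. Then
$$Q(\tilde h)+2\mu\vartheta\,Q(\tilde h,\tau)+\mu^2Q(\tau)=Q(\tilde h+\mu\vartheta\tau)+\mu^2(1-\vartheta^2)Q(\tau)\le0 .$$
On the left side, use $V\ge b-O(\lambda)$, inequality (13), and
$$\sigma^2-2\sigma(a+\mu\vartheta z)\ge-(a+\mu\vartheta z)^2,\qquad\kappa^2Y^2+\mu^2X^2\ge2\mu\kappa XY .$$
The result is
$$-\delta^2a^2+\big[(1-\vartheta^2)\mu^2z^2+2(\kappa-\vartheta)a\mu z\big]+\big[2\mu\kappa(1+u)b-\mu^2\delta^2\big]\le O(\lambda).$$
The first bracket is at least $-(\kappa-\vartheta)^2a^2/(1-\vartheta^2)$. The second equals $\kappa^2(1+u)^2b^2/\delta^2$. Also $\delta^2(1-\vartheta^2)+(\kappa-\vartheta)^2=(1-u)^2$. Therefore
$$b^2\le\frac{\delta^2(1-u)^2}{(\kappa^2-u^2)(1+u)^2}\,a^2+O(\lambda).$$
Since $\delta^2/(\kappa^2-u^2)=(2-u)/u$, this is (10). ∎

### C. Proof of Theorem 1

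Let $\lambda$ be as in Lemma 3, and put $c_1:=\lambda\sqrt{1-\delta}/2$. Let $\rho_t$ be the value of $R(\hat N_t)$ at time $t$. For $t=0$, define it with $Ax_0$ in place of $y_0$. Put
$$\Phi_t:=\rho_t^2+2\alpha_{\rm del}^2|\tilde\Delta_{e,t}| .$$
We prove by induction that
$$\Phi_t\le C_1(\rho_t^2+\epsilon^2),\qquad\Phi_t\le C_2Kr^2, \tag{14}$$
where $C_1:=1+4/(1-\delta)$. We will choose $c_2$, then $C_2\ge4$, and then $c_0$. Condition 4 gives $\Phi_0=\rho_0^2\le4S_ar^2$, which is the base case.

Assume (14) at time $t-1$. Then $|\tilde\Delta_{e,t-1}|\le C_2K/(2c_2^2)$. For small $c_0$, fact 1 applies at time $t-1$ and bounds $|\tilde\Delta_{t-1}|$ by a constant times $K$. The same is then true of $|\Delta|+|\Delta_e|+1$. So the size hypotheses of Lemmas 2 and 3 hold if $c_0$ is small.

*Signal change.* The vector $A(x_t-x_{t-1})_T$ lies in the range of $A_T$. Hence, by (5) and fact 1,
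$$R\le\rho_{t-1}+2\epsilon+\sqrt2\,\|(x_t-x_{t-1})_{T^c}\|\le(1+C/j)\rho_{t-1}+C\sqrt{jK}\,r .$$
Fixing a large $j=j(\delta,\ell)$ and squaring, we obtain
$$(1-\lambda^2/4)R^2\le(1-\lambda^2/8)\rho_{t-1}^2+CKr^2 . \tag{15}$$

*Additions.* Let $f$ be the number of false additions. At each of them, $|h_i|>c_1r$. So Lemma 2 gives $r^2f\le C(R^2+\epsilon^2)$. By (14) and (15), $|T_{\rm add}\setminus N_t|$ is at most a constant times $K$. For small $c_0$, Proposition 1 therefore applies to $T_{\rm add}$.

Let $U:=N_t\setminus T_{\rm add}$. If $\epsilon\le\lambda R$, then fact 1 gives
$$\|\hat\beta_U\|\le c_1r\sqrt{|\Delta|}\le\frac{2c_1R}{\sqrt{1-\delta}}=\lambda R .$$
Lemma 3 and fact 2 then give $R(T_{\rm add})^2\le(1-\lambda^2/2)R^2$. If $\epsilon>\lambda R$, we use $R(T_{\rm add})\le R$ instead. In both cases,
$$R(T_{\rm add})^2\le(1-\lambda^2/2)R^2+\epsilon^2 . \tag{16}$$

*Deletions.* Let $f'$ be the number of deleted elements of $N_t$. Since $c_2\le1/2$, the estimate $\hat x^{T_{\rm add}}$ is off by at least $r/2$ at each of them. By fact 1 and the bound on $f$,
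$$r^2(f+f')\le C(R^2+\epsilon^2), \tag{17}$$
where $C$ does not depend on $c_2$.

The total number of deletions is at most $|\tilde\Delta_{e,t-1}|+S_a+f+f'-|\tilde\Delta_{e,t}|$. By fact 3,
$$\Phi_t\le R(T_{\rm add})^2+2\alpha_{\rm del}^2\big(|\tilde\Delta_{e,t-1}|+S_a+f+f'\big).$$
Choose $c_2$ so that $2c_2^2C\le\lambda^2/4$ for the constant in (17). Then (15)–(17), followed by the first part of (14), give
$$\Phi_t\le\Phi_{t-1}-\frac{\lambda^2}8\rho_{t-1}^2+CKr^2\le\Big(1-\frac{\lambda^2}{8C_1}\Big)\Phi_{t-1}+C_3Kr^2 .$$
The constant $C_3$ does not depend on $C_2$ or $c_0$. Taking $C_2:=\max(4,8C_1C_3/\lambda^2)$ proves the second part of (14).

Every surviving extra has $|\hat x_i^{T_{\rm add}}|>\alpha_{\rm del}$, and $R(T_{\rm add})\le\rho_t$. So fact 1 gives $\alpha_{\rm del}^2|\tilde\Delta_{e,t}|\le2(\rho_t^2+\epsilon^2)/(1-\delta)$. This proves the first part of (14) and completes the induction.

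The bound on the extras follows from (14). The bounds on the misses and on $\|x_t-\hat x_t\|$ follow from (14) and fact 1. ∎

### D. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Put $\pi_i:=(\sqrt{|E_1|},\dots,\sqrt{|E_i|},0,\dots,0)$, so that $\|\pi_i\|=\sqrt{s_i}$. The $s_i$ grow geometrically, so $\|\pi_i\|_1\le C_\eta\sqrt{s_i}$.

For $t\le d$ or $t\ge t_*$, the vector $\xi_t$ is a multiple of $\pi_1$ or $\pi_L$, and $\chi_t=J_E\xi_t$. At any other time, some block $E_{i+1}$ with $i\ge1$ is being filled. Then $\xi_t/M$ is a convex combination of $\pi_i$ and $\pi_{i+1}$, and
$$\|\xi_t\|\ge M\sqrt{s_i},\qquad\|\chi_t-J_E\xi_t\|\le M\sqrt{|E_{i+1}|}\le M\sqrt{2\eta s_i}.$$
This gives the two norm bounds. The vectors $\xi_d,\dots,\xi_{t_*}$ are distinct and have the same positive first entry, so their directions are distinct.

Let $X_0=0,X_1,\dots,X_L$ be a martingale with $X_i\in\{\pm\sqrt{s_i}\}$. It exists because $|X_{i-1}|<\sqrt{s_i}$. Define a random vector $Y$ by $Y_i:=(X_i-X_{i-1})/\sqrt{|E_i|}$. Then
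$$\mathbb E[YY']=I,\qquad|Y_i|\le C_\eta,\qquad|\langle Y,\pi_i\rangle|=|X_i|=\sqrt{s_i}.$$
Let $J_0$ have $k$ independent rows, each distributed as $Y'/\sqrt k$. In the Frobenius norm, $\mathbb E\|J_0'J_0-I\|_F^2\le C_\eta L^2/k$. Fix a realization with $\|J_0'J_0-I\|\le C_\eta L/\sqrt k$. This is small when $S_*$ is large, because $L\le C_\eta\log S_0$.

The matrix $J_T:=J_0(J_0'J_0)^{-1/2}$ is an isometry. Each row of $J_T-J_0$ has norm at most $C_\eta L^{3/2}/k$, which is at most $\eta/\sqrt k$ for large $S_*$. This gives the bound on the entries, and also
$$\|J_T\pi_i\|_\infty\le(1+\eta)\sqrt{s_i/k}.$$
The last claim follows by convexity, since $\sqrt{s_{i+1}/s_i}\le1+\eta$. ∎

*Proof of Lemma 5.* Let $u$ correspond to $\delta_1$ in (3), and put $g:=u(1+u)/2$. Define
$$\phi_3^2:=\frac{\delta_1^2}{\delta_1^2+4g},\qquad\phi_2^2:=\frac g{1+g},\qquad\phi_1^2:=\frac1{1+g}-\phi_3^2>0 .$$
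Item 3 follows from (3) and the identities
$$\delta_1^2+4g=\frac{(1+u)(2+u+u^2)}2,\qquad\delta_1^2-(1-g)^2=\frac{u(1-u)(2+u+u^2)}4 .$$
Let $v:=(\phi_1,0,\phi_3)$, so that $\langle v,\phi\rangle=\|v\|^2=1/(1+g)$. Let $\bar e$ and $\bar v$ be the projections of $e_3$ and $v$ onto the plane $\phi^\perp$. Then
$$\|\bar e\|=\frac{2\sqrt g\,\phi_3}{\delta_1},\qquad\|\bar v\|=\frac{\sqrt g}{1+g},\qquad\langle\bar e,\bar v\rangle=\frac{g\phi_3}{1+g}.$$
Let $H$ be the reflection of this plane that maps $\bar e/\|\bar e\|$ to $\bar v/\|\bar v\|$. Let $G_0$ act as $g$ on $\phi$ and as $I-\delta_1H$ on $\phi^\perp$. Its eigenvalues are $g$ and $1\pm\delta_1$, and $|1-g|<\delta_1$ by item 3. Finally,
$$\langle G_0e_3,v\rangle=\frac{g\phi_3}{1+g}+\langle\bar e,\bar v\rangle-\delta_1\|\bar e\|\,\|\bar v\|=0,$$
which is item 2. ∎

### E. Proof of Lemma 6

Let $v$ have at most $\ell S_0$ nonzero entries in $Z$. Put $z:=\|v_Z\|$ and $\mu:=\sqrt{\ell^*(\delta_1)}/\phi_3$. Since $\ell<\ell^*(\delta_1)$, for small $\eta$ and $c$ we have
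$$\sum_j|a_j(v)|\le\frac{\sqrt{\ell S_0}}{(1-\eta)\Lambda}\,z\le\mu z .$$
Also $\|\omega_j-\phi\otimes\hat\xi_j\|\le\sqrt{2\eta}$ by Lemma 4, and $\|v_Z-v^\circ\|\le\sqrt{\ell\eta}\,z$ by the size of the groups. So replacing $\omega_j$ by $\phi\otimes\hat\xi_j$, and $v^\circ$ by $v_Z$, changes the vector in (7) by $O(\sqrt\eta)\|v\|$. After the replacement, its squared norm is
$$\|\Gamma^{1/2}(v_{\mathcal B}+\mu'z\,e)\|^2+\nu z^2, \tag{18}$$
where $0\le\mu'\le\mu$ and $e$ is a unit vector with $\Gamma e=ge$.

The component of $v_{\mathcal B}$ orthogonal to $e$ contributes between $1-\delta_1$ and $1+\delta_1$ times its squared norm. With $y:=\langle v_{\mathcal B},e\rangle$, the rest of (18) is
$$g(y+\mu'z)^2+\nu z^2 .$$
This positive definite form in $(y,z)$ has determinant $g\nu=1-\delta_1^2$. Its trace is at most $g+g\mu^2+\nu$, which equals $2$ by item 3 of Lemma 5. So its eigenvalues lie in $[1-\delta_1,1+\delta_1]$.

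Thus (18) lies between $(1-\delta_1)\|v\|^2$ and $(1+\delta_1)\|v\|^2$. Since $\delta_1<\delta$, the lemma follows for small $\eta$. ∎

### F. Proof of Lemma 7

For $t<d$ or $t>t_*$, the vector $\chi_t$ is a positive multiple of $\chi_d$ or $\chi_{t_*}$. In these cases, the group index $t$ below means $d$ or $t_*$, respectively.

*Step 1: the LS error.* We claim that $\beta=x_t-\hat x^T$ is given by
$$\beta=\chi_t+\frac{\phi_3}{\phi_1}J_T\xi_t+(x_t)_{\mathcal I\setminus T}.$$
This vector agrees with $x_t$ outside $T$. It is the sum of $\phi_1^{-1}(\phi_1,0,\phi_3)\otimes\xi_t$ and a vector that is fixed by $\Gamma$ and vanishes on $T$. By item 2 of Lemma 5, $A_T'A\beta=(\Gamma\beta)_T=0$. These are the normal equations, so the claim holds.

*Step 2: the CS-residual output.* By (7), $Az=A\beta$ if and only if $z$ is constant on each group and
$$z_{\mathcal B}=\beta-\sum_ja_j\omega_j,\qquad a_j:=a_j(z).$$
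So the feasible vectors are parametrized by the real numbers $a_j$, and $z_{\mathcal I}$ does not depend on them. With $\bar\xi:=\sum_ja_j\hat\xi_j$,
$$z_F=-\phi_2J_F\bar\xi,\qquad z_{T_0}=\phi_3J_T(\xi_t/\phi_1-\bar\xi).$$
The $\hat\xi_j$ are nonnegative, so $\|\bar\xi\|_1\ge\sum_ja_j\|\hat\xi_j\|_1$. Hence
$$\|z_Z\|_1+\|z_F\|_1\ge\sum_j\big(\Lambda_j|a_j|+(\Lambda-\Lambda_j)a_j\big)\ge\Lambda\langle\hat\xi_t,\bar\xi\rangle . \tag{19}$$
The second inequality holds term by term. A term with $a_j>0$ equals $\Lambda a_j$, and $\langle\hat\xi_t,\hat\xi_j\rangle<1$ unless $j=t$. A term with $a_j<0$ equals $(2\Lambda_j-\Lambda)|a_j|>0$, while $a_j\langle\hat\xi_t,\hat\xi_j\rangle\le0$. So equality in (19) forces $a_j=0$ for all $j\ne t$.

Pairing $z_{T_0}$ with $J_T\hat\xi_t$ and using Lemma 4, we also get
$$\|z_{T_0}\|_1\ge(1+\eta)\Lambda\,\Big|\frac{\|\xi_t\|}{\phi_1}-\langle\hat\xi_t,\bar\xi\rangle\Big| . \tag{20}$$
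Adding (19) and (20) gives
$$\|z\|_1-\|z_{\mathcal I}\|_1\ge\Lambda\|\xi_t\|/\phi_1 .$$
Equality is possible only if $a_t=\|\xi_t\|/\phi_1$ and all other $a_j$ vanish. For this choice, $z_E=0$, $z_{T_0}=0$, and equality does hold. It is therefore the unique minimizer $\hat\beta$.

Thus $\hat\beta$ vanishes on $E$ and on $Z\setminus Z_t$, and it is constant on $Z_t$ and on each $F_i$. Whatever $\alpha_{\rm add}\ge0$ is, $T_{\rm add}$ consists of $T_0$, some spare indices, some whole blocks $F_i$, and possibly the whole group $Z_t$.

*Step 3: the deletion step.* The error $v:=\hat x^{T_{\rm add}}-x_t$ minimizes $\|Av\|$ among the vectors that equal $-x_t$ outside $T_{\rm add}$. The spare coordinates decouple from the others, so we ignore them.

By (7), three parts of $v$ contribute separate squared terms to $\|Av\|^2$: the vector $v^\circ$, the zero-mean part of each $v_{F_i}$, and the part of $v_{T_0}$ orthogonal to the range of $J_T$. Each can be set to zero, so each vanishes at a minimizer. In particular, $\hat x^{T_{\rm add}}$ is constant on $Z_t$ and on each $F_i$. Each of these sets is therefore kept or deleted as a whole.

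It remains to show that no core index is deleted. Put $a:=a_t(v)$. The $E$ part of $v_{\mathcal B}+a\omega_t$ is $(a\phi_1/\|\xi_t\|-1)\chi_t$. Comparing $v$ with the admissible vector $-\chi_t$, and using $\|\Gamma-I\|\le\delta_1$, we get $|a|\le C\|\xi_t\|$.

Let $p_i\in\mathbb R^3$ collect the $i$th entries of $J_E'v_E$, $J_F'v_F$ and $J_T'v_{T_0}$. With $a$ held fixed, $\|Av\|^2$ is a constant plus
$$\sum_{i=1}^L\big\|G_0^{1/2}(p_i+a\,\hat\xi_{t,i}\,\phi)\big\|^2 .$$
The constraints on different $p_i$ are independent, and $p_i=(-\xi_{t,i},0,0)$ is admissible. Hence $\|p_i\|\le C\xi_{t,i}$ for every $i$. By Lemma 4,
$$\|v_{T_0}\|_\infty\le\frac{C_\eta\|\xi_t\|_1}{\sqrt k}\le C_\eta M\sqrt{\frac{s_L}k}<\frac M2$$
when $c$ is small. Every core estimate thus exceeds $M/2\ge\alpha_{\rm del}$.

If $Z_t$ or some block $F_i$ is kept, there are at least $cS_0$ extras. Otherwise $T_0\subseteq\hat N_t\subseteq T_0\cup\mathcal I$. ∎

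## References

[1] N. Vaswani, "Stability (over time) of modified-CS and LS-CS for recursive causal sparse reconstruction," arXiv:1006.4818, 2010.

[2] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, 2010. arXiv:0903.5066.

[3] N. Vaswani, "LS-CS-residual (LS-CS): Compressive sensing on least squares residual," *IEEE Trans. Signal Process.*, 2010. arXiv:0911.5524.

[4] N. Vaswani, "Stability of modified-CS and LS-CS for recursive reconstruction of sparse signal sequences," arXiv:1104.2108, 2011.

[5] J. Zhan and N. Vaswani, "Time invariant error bounds for modified-CS based sparse signal sequence recovery," *IEEE Trans. Inf. Theory*, 2015. arXiv:1305.0842.

[6] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," *IEEE Trans. Signal Process.*, 2016. arXiv:1602.04518.

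[7] T. T. Cai and A. Zhang, "Sharp RIP bound for sparse signal and low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, 2013.

[8] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014. arXiv:1306.1154.

[9] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, 2009.

[10] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, 2011. arXiv:1011.3854.

[11] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, 2011.

[12] P. Protter and M. J. Sharpe, "Martingales with given absolute value," *Ann. Probab.*, vol. 7, no. 6, pp. 1056–1058, 1979.
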